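# The Price of Online Fairness Resolution Is an Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fairness resolution model of Awasthi, Cortes, Mansour and Mohri, a system pays to fix criteria, some of which are incompatible, and suffers complaints about those left unfixed. We ask how close to the optimal complaint loss an online system can come if it may overspend on fixing by any constant factor, independent of the number of criteria. The answer is exactly the integrality gap of the covering linear program of the conflicts. It is $2$ for arbitrary conflict graphs, $2-2/\chi$ for $\chi$-colorable graphs, and $r/2$ for joint conflicts among $r$ types of criteria. The upper bound is efficient, while the lower bound holds for randomized algorithms with unlimited computation. For graphs, we also give a randomized algorithm that improves the competitive ratio from $2B+4$ to $B+7/3$, where $B$ bounds a single complaint.

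## 1 Introduction

Natural fairness criteria can contradict one another (Kleinberg et al., 2017), so a deployed system must keep deciding which ones to enforce. Awasthi et al. (2020) model this with a conflict graph on $k$ criteria. Fixing a criterion has a cost and unfixes its neighbors, and unfixed criteria attract complaints. For adversarial complaints of size at most $B$, they give an algorithm with competitive ratio $2B+4$. This ratio does not depend on $k$, although there can be exponentially many states.

Their objective adds two costs that fall on different people. The operator pays for fixing, whereas complaints measure harm to users. A ratio of four allows users to suffer four times the necessary harm, even when the best schedule spends almost nothing on fixing.

Can the operator remove this excess by spending more? More precisely, for which $\alpha$ is there a guarantee
$$\text{online cost}\ \le\ \alpha\cdot(\text{offline complaints})+C\cdot(\text{offline fixing cost})$$
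with $C$ as large as we like, but independent of $k$?

One might expect every $\alpha>1$ to work. On any single graph it does, by treating the states as experts (Blum and Burch, 2000). Vertex cover is hard to approximate, but that does not constrain an algorithm with unlimited computation.

We show that there is nevertheless a sharp threshold, and that it equals the integrality gap of the covering relaxation. Thus an algorithm that can solve every vertex cover instance exactly does no better than one that rounds a fractional cover. The reason is that knowledge of future complaints lets an offline schedule realize the *fractional* optimum with integral states, while an online algorithm remains bound by the *integral* optimum.

Section 2 defines the model and states the characterization. Section 3 gives the algorithms, including the improved competitive ratio for graphs. Section 4 gives the matching lower bound and shows that $C$ must grow polynomially with $k$ when $\alpha$ is close to one. Section 5 discusses related work. The proofs are in the appendices.

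## 2 Model and Main Result

The conflicts form a hypergraph $G=(V,E)$ on $k$ criteria, known in advance. Each edge has between $2$ and $r$ vertices, which cannot all be fixed together. A *state* is a set $S\subseteq V$ of fixed criteria that contains no edge. Fixing $v$ costs $c_v\ge1$, and unfixing is free. For a vector $x$, we write $x(S)=\sum_{v\in S}x_v$.

At step $t$, the algorithm selects a state $S_t$ and then sees losses $\ell_t\in[0,B]^V$, chosen by an oblivious adversary. With $S_0=\emptyset$, the complaint loss and fixing cost of a schedule $S=(S_t)_{t\le T}$ are
$$L(S)=\sum_t\ell_t(V\setminus S_t),\qquad F(S)=\sum_t c(S_t\setminus S_{t-1}).$$
A randomized algorithm $\mathcal A$ is *$(\alpha,C)$-competitive* if, for every loss sequence and every schedule $S^*$,
$$\mathbb E[L(\mathcal A)+F(\mathcal A)]\le\alpha L(S^*)+C\,F(S^*)+b,$$
where $b$ does not depend on the sequence or on $S^*$. Our algorithms have $b=0$. We abbreviate $L^*=L(S^*)$ and $F^*=F(S^*)$.

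**Types.** A large set of criteria typically comes from a few metrics, each applied to many groups or products. A *template* $H$ consists of a finite set of types and a nonempty set of *patterns*. A pattern is a multiset of between $2$ and $r$ types. We call $G$ *$H$-typed* if its vertices carry types so that the types on each edge form a pattern.

For example, every graph is typed by the template with the single pattern $\{a,a\}$. If $H$ is the complete graph on $\chi$ types, the $H$-typed graphs are the $\chi$-colorable ones.

**Definition 1.** The *complaint threshold* $\alpha^*(H)$ is the infimum of all $\alpha$ for which there is a constant $C=C(\alpha,H,B)$ such that every $H$-typed $G$, with any fixing costs, admits an $(\alpha,C)$-competitive algorithm.

**Integrality gap.** A *cover* is a set of vertices meeting every edge. A *fractional cover* is a vector $y\ge0$ with $y(e)\ge1$ for all $e\in E$. For weights $w\ge0$, let $\tau(G,w)$ and $\tau^*(G,w)$ be the minimum weights of a cover and of a fractional cover. Define
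$$\gamma(H)=\sup\Big\{\frac{\tau(G,w)}{\tau^*(G,w)}:\ G\text{ is $H$-typed},\ \tau^*(G,w)>0\Big\}.$$
Rounding at $1/r$ gives $\tau\le r\tau^*$, so $1\le\gamma(H)\le r$.

**Theorem 1.** *For every template $H$ and every $B>0$, $\ \alpha^*(H)=\gamma(H)$.*

**Corollary 1.** *The complaint threshold takes the following values, where $\chi_f$ is the fractional chromatic number.*

| Conflicts | Threshold |
|---|---|
| Arbitrary graphs | $2$ |
| Graphs typed by a simple graph $H$ | $2-2/\chi_f(H)$ |
| Arbitrary conflicts among at most $r$ criteria | $r$ |
| Conflicts with one criterion from each of $r$ types | $r/2$ |

**Interpretation.** If all conflicts are pairwise and run between two types, the operator can remove essentially all excess complaints. With three pairwise conflicting types, a factor $4/3$ remains. With three jointly conflicting types, such as calibration and the two balance conditions of Kleinberg et al. (2017), the factor is $3/2$. These are worst-case statements, and we do not claim that the hard instances arise in practice.

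**Conventions.** Awasthi et al. present their algorithm for one complaint and at most one fix per step. Our results also hold under that convention (Appendix C).

## 3 Upper Bounds

### 3.1 Description

The algorithm maintains a slowly moving fractional cover and rounds it with one random threshold per type. The thresholds are drawn only once, so the state changes only when a coordinate crosses its threshold.

A *$\gamma$-threshold law* for $H$ is a distribution of numbers $\theta_a\in[0,1]$, one for each type, such that:

1. $\sum_{a\in p}\theta_a\le1$ for every pattern $p$, counting multiplicities;
2. $\Pr[\theta_a\le z]\le\gamma z$ for all types $a$ and all $z\ge0$.

**Lemma 1.** *A $\gamma$-threshold law for $H$ exists if and only if $\gamma\ge\gamma(H)$.*

The law depends only on the template. Appendix A.1 gives it explicitly for every case of Corollary 1.

### 3.2 Algorithm

The algorithm is shown in Figure 1, where $\pi(v)$ is the type of $v$ and $\|x\|_c^2=\sum_vc_vx_v^2$. It solves one convex quadratic program per step.

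> **Input:** an $H$-typed $G$, fixing costs $c_v$, and $\epsilon\in(0,1]$.
>
> 1. Let $\xi=\epsilon/4$ and $\eta=\xi^2/(r(1+B))$.
> 2. Draw $\theta$ from a $\gamma(H)$-threshold law and, independently, $U$ uniformly from $[0,1]$. Let $\theta'=e^{-\xi U}\theta$.
> 3. Set $y_0=\mathbf 1$ and $S_1=\emptyset$. After seeing $\ell_t$:
>    - let $y_t$ be the fractional cover minimizing $\eta\langle\ell_t,y\rangle+\frac12\|y-y_{t-1}\|_c^2$;
>    - set $S_{t+1}=\{v:y_{t,v}<\theta'_{\pi(v)}\}$.

*Figure 1: Online algorithm for a general template.*

The next lemma bounds both the loss and the movement of the fractional cover, with no dependence on $k$.

**Lemma 2.** *The vectors $y_t$ lie in $[0,1]^V$, and for every schedule $S^*$,*
$$\sum_t\langle\ell_t,y_t\rangle\le L^*+\frac{F^*}{\eta},\qquad \sum_{t,v}c_v(y_{t-1,v}-y_{t,v})^+\le r(\eta L^*+F^*).$$

**Theorem 2.** *With $\gamma=\gamma(H)$, the algorithm of Figure 1 is $\big((1+\epsilon)\gamma,\ 26\,\gamma r(1+B)/\epsilon^2\big)$-competitive.*

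### 3.3 Beyond $2B+4$ on graphs

For arbitrary graphs, a local algorithm approaches the threshold $2$ at a much smaller fixing cost. It runs several copies of a counter rule similar to the barriers of Awasthi et al. The copies form a cascade: each receives only the part of a complaint that the earlier copies could not absorb. The system follows one copy chosen at random.

> **Input:** a graph $G$, fixing costs $c_v$, a number $\alpha>2$, and an integer $M\ge1$.
>
> 1. For $i\in[M]$, let $\kappa_i=(1+B)/(\alpha M-2(M-i+1))$. Copy $i$ starts with state $S^i=\emptyset$ and counters $a^i_v=0$.
> 2. Draw $i^\circ\in[M]$ uniformly, and always play the state of copy $i^\circ$.
> 3. After seeing $\ell_t$, take the vertices $v$ in any order. Set $x=\ell_{t,v}$, and for $i=1,\dots,M$:
>    - (a) while $x>0$ and a neighbor $u$ has $a^i_u>0$, subtract $\min(x,a^i_u)$ from both;
>    - (b) transfer $\min(x,\kappa_ic_v-a^i_v)$ from $x$ to $a^i_v$;
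>    - (c) if $a^i_v=\kappa_ic_v$ and $v\notin S^i$, add $v$ to $S^i$ and remove its neighbors.

*Figure 2: Cascade algorithm for graphs.*

**Theorem 3.** *On every graph, the algorithm of Figure 2 is $(\alpha,C_M)$-competitive, where*
$$C_M=\alpha(1+B)\sum_{i=1}^M\frac1{\alpha M-2i}\ \xrightarrow[M\to\infty]{}\ \frac{\alpha(1+B)}2\ln\frac{\alpha}{\alpha-2}.$$

For small $\epsilon$, the factor $\alpha=2+\epsilon$ therefore needs only $C=O((1+B)\log(1/\epsilon))$. The limit is smaller than $\alpha$ exactly when $\alpha>1+\coth\frac1{1+B}$. Since $\coth x<1/x+x/3$ for $x>0$, we obtain the following.

**Corollary 2.** *On graphs, every competitive ratio above $1+\coth\frac1{1+B}$ is achieved by a randomized algorithm. This number is less than $B+7/3$ and tends to $2.313\ldots$ as $B\to0$.*

## 4 Lower Bounds

### 4.1 Description

To illustrate the construction, take a triangle with unit weights, where $\tau=2$ and $\tau^*=3/2$. Replace its vertices by three *levels* of criteria. At any time, one block of each level receives complaints. Blocks of the first level are large and long-lived, and those of each later level are much smaller and shorter-lived.

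Each criterion is labeled by an affine function of a hidden vector $\sigma$, whose coordinates are revealed one at a time. A schedule that knows $\sigma$ fixes about half of each block, according to the values of the labels. Two criteria conflict only if this rule could never select both.

Each new coordinate merges labels into coarser classes, and conflicts with the next block depend only on these classes. An online algorithm made its choices in the older blocks before the coordinate was drawn. Those choices are now spread evenly over the possible values, so they obstruct the new block. Repairing an old block for the sake of each short-lived one is too expensive. In effect, the algorithm can serve only one level, and it pays $2$ where the offline schedule pays about $3/2$.

The same construction works for any integrality gap instance.

**Theorem 4.** *Let $H$ be a template, $B>0$, $0<\alpha<\gamma(H)$ and $\epsilon\in(0,1]$. There is an $H$-typed $G$ with unit fixing costs and the following property. For arbitrarily large values $L^*$, there is a random loss sequence, together with a schedule $S^*$, such that always $L(S^*)=L^*$ and $F(S^*)\le\epsilon L^*$, while every online algorithm satisfies*
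$$\mathbb E[L(\mathcal A)+\epsilon F(\mathcal A)]\ge\alpha L^*.$$
*This holds even if the algorithm sees $\ell_t$ before choosing $S_t$. For fixed $H$ and $\alpha$, $G$ has at most $\exp(\mathrm{poly}(1/\epsilon))$ vertices.*

Given $\alpha'<\alpha$ and $C$, choose $\epsilon$ with $C\epsilon<\alpha-\alpha'$ and let $L^*$ grow. Theorem 4 then rules out an $(\alpha',C)$-competitive algorithm on $G$. Together with Theorem 2, this proves Theorem 1.

The coefficient $\epsilon$ on $F(\mathcal A)$ shows that the excess falls on the users. If a family of algorithms has any constant competitive ratio on $H$-typed instances, then on some instances its complaint loss *alone* is nearly $\gamma(H)$ times the optimal *total* cost, or more.

### 4.2 Beyond logarithmic growth

For every $\alpha<\gamma(H)$, the size bound in Theorem 4 gives instances that need $C\ge(\log k)^{\Omega(1)}$. For $\alpha$ near one, the required growth is polynomial.

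**Theorem 5.** *There are absolute constants $\alpha_0>1$ and $\zeta>0$, and graphs with unit fixing costs and arbitrarily large $k$, on which every $(\alpha_0,C)$-competitive algorithm has $C\ge k^\zeta$, for every $B>0$.*

## 5 Related Work

The model and the deterministic ratio $2B+4$ are due to Awasthi et al. (2020). Cortes et al. (2026) study a version with continuous states. Neighboring problems include caching with rejection penalties (Epstein et al., 2015) and non-linear paging (Doron-Arad and Naor, 2024). In the latter, the feasible caches are the independent sets of a hypergraph, but every request must be served. Counter rules like a single copy in Figure 2 go back to page migration (Black and Sleator, 1989).

Charging the offline solution more for movement is known as the *unfair* competitive ratio. Blum and Burch (2000) relate it to tracking experts. For matroid bases, Buchbinder et al. (2012) obtain a factor $1+\epsilon$ with a movement factor logarithmic in the size of the ground set. Theorem 5 shows that no such result holds for independent sets of graphs. We know of no earlier work that determines the threshold of Definition 1.

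Theorem 2 is built from familiar tools. Lemma 2 is a quadratic version of the regularization method of Buchbinder et al. (2014). Lemma 1 combines the duality argument of Carr and Vempala (2002) with rounding by fractional value, as in Kumar et al. (2009). The gap $2-2/\chi_f$ is due to Singh (2019), and the gap $r/2$ to Lovász (1975) and Aharoni et al. (1996).

The closest analogues of Theorem 4 are computational. Under the Unique Games Conjecture, Khot and Regev (2008) prove factor-two hardness for vertex cover, and Kumar et al. (2009) convert covering integrality gaps into hardness in general. A recent preprint (OpenAI, 2026) gives NP-hardness for vertex cover below factor two. These results restrict only efficient algorithms. We borrow from this literature the replacement of each vertex of a gap instance by a block, and our levels recall the layers of Dinur et al. (2005). Here the hardness comes from the different lifetimes of the blocks and the cost of changing them.

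Doron-Arad and Naor (2026) and Levin (2026) prove unconditional lower bounds for randomized online set cover, where purchases are irrevocable. Indexing blocks by prefixes of a random path follows Korman (2004), as Levin also does. Theorem 5 uses PCPs of proximity and the graph construction of Feige et al. (1996).

## 6 Conclusion

For every template of conflicts, the smallest factor on complaints that a constant overspending on fixing can secure is the integrality gap of the covering relaxation. Three quantitative questions remain open: the best dependence of $C$ on $\alpha-\gamma(H)$, the growth of $C$ with $k$ just below the threshold, and the exact randomized competitive ratio on graphs. Theorem 1 and Corollary 2 place the last between $2$ and $2.314$ as $B\to0$.

## Appendix A: Upper Bounds

### A.1 Threshold laws

**Proof of Lemma 1.** Given a $\gamma$-threshold law and a fractional cover $y$, consider $\{v:y_v\ge\theta_{\pi(v)}\}$. This set is a cover, since an edge $e$ that it missed would have $y(e)<1$. Its expected weight is at most $\gamma\langle w,y\rangle$. Hence $\gamma\ge\gamma(H)$.

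For the converse, it suffices to treat $\gamma=\gamma(H)$. Fix $N>r$. Form an $H$-typed hypergraph with vertices $(a,z,i)$, where $a$ is a type, $z\in\{0,1/N,\dots,1\}$ and $i\in[N]$. Its edges are the sets whose types form a pattern and whose $z$-values sum to at least one.

The $z$-values are a fractional cover. So for every $w\ge0$, some cover has weight at most $\gamma\langle w,z\rangle$. By the minimax theorem, there is a random cover $X$ with $\Pr[(a,z,i)\in X]\le\gamma z$ for every vertex.

Let $\theta^N_a$ be the largest $z$ for which at least $r$ of the vertices $(a,z,\cdot)$ lie outside $X$. The value $z=0$ qualifies almost surely. If a pattern had $\sum_{a\in p}\theta^N_a\ge1$, we could choose distinct vertices outside $X$ forming an edge. Thus $\theta^N$ satisfies condition 1.

For a grid point $z$, the event $\theta^N_a<z$ puts more than $N-r$ of the vertices $(a,z,\cdot)$ in $X$. Markov's inequality therefore gives, for all $z\in[0,1]$,
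$$\Pr[\theta_a^N<z]\le\gamma\lceil Nz\rceil/(N-r).$$
Let $\theta$ be a weak subsequential limit as $N\to\infty$. Condition 1 is closed, so it persists. By the portmanteau theorem, $\Pr[\theta_a<z]\le\gamma z$ on $[0,1]$. Taking limits from the right gives condition 2 for $z<1$. For $z\ge1$, it follows from $\gamma\ge1$. ∎

**Proof of Corollary 1.** By Theorem 1, it suffices to compute $\gamma(H)$.

*One type, with patterns of all sizes up to $r$.* Condition 1 says $\theta\le1/r$, which forces $\gamma\ge r$. The uniform law on $[0,1/r]$ attains $r$. Arbitrary graphs are the case $r=2$.

*A simple graph $H$.* Write $\chi_f=\chi_f(H)\ge2$. Draw an independent set $I$ of $H$ that contains each type with probability $1/\chi_f$. Independently, draw $Z$ uniformly from $[0,1/2]$. Set $\theta_a=1-Z$ for $a\in I$ and $\theta_a=Z$ otherwise. Condition 1 holds, and each $\theta_a$ has density at most $2-2/\chi_f$. Conversely, let $w$ be a maximum fractional clique of $H$. Then $\tau(H,w)\ge\chi_f-1$ and $\tau^*(H,w)\le\chi_f/2$.

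*One pattern of $r$ distinct types.* Condition 2 gives $\mathbb E\theta_a\ge1/(2\gamma)$, so condition 1 forces $\gamma\ge r/2$. For $Z$ uniform on $[0,1]$ and $Z'=(Z+\frac12)\bmod1$, the tuples $(Z,1-Z)$ and $(Z,Z',\frac32-Z-Z')$ have uniform coordinates. Concatenating such tuples gives $r$ uniform variables with sum $r/2$. Multiplying them by $2/r$ gives an $(r/2)$-threshold law. ∎

### A.2 General templates

**Proof of Lemma 2.** Let $d_{t,v}=y_{t,v}-y_{t-1,v}$. The optimality conditions are
$$c_vd_{t,v}=-\eta\ell_{t,v}+\sum_{e\ni v}\mu_{t,e}+\nu_{t,v},\tag{1}$$
where $\mu_{t,e}\ge0$ vanishes unless $y_t(e)=1$, and $\nu_{t,v}\ge0$ vanishes unless $y_{t,v}=0$. If $y_{t,v}>1$, all multipliers in (1) vanish, so $d_{t,v}\le0$. By induction, $y_t\le\mathbf 1$.

Let $u_t$ be the indicator of $V\setminus S^*_t$. It is a fractional cover, and $u_0=y_0$. Strong convexity gives
$$\eta\langle\ell_t,y_t-u_t\rangle\le\tfrac12\|u_t-y_{t-1}\|_c^2-\tfrac12\|u_t-y_t\|_c^2.$$
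Since all coordinates lie in $[0,1]$,
$$\|u_t-y_{t-1}\|_c^2\le\|u_{t-1}-y_{t-1}\|_c^2+c(S^*_t\triangle S^*_{t-1}).$$
The last terms sum to at most $2F^*$. Telescoping proves the first inequality.

For the second, let $Z=\sum_{t,e}\mu_{t,e}$ and $W=\sum_vc_v(1-y_{T,v})\ge0$. If $d_{t,v}>0$, then $\nu_{t,v}=0$. By (1), the total weighted upward movement is thus at most $rZ$, and the downward movement is at most $rZ+W$.

Because $u_t$ covers every edge, (1) also gives
$$Z\le\sum_{t,v}u_{t,v}\sum_{e\ni v}\mu_{t,e}\le\eta L^*+\sum_vc_v\sum_tu_{t,v}d_{t,v}.$$
The increments $d_{t,v}$ sum to $y_{T,v}-1$ over all steps. They sum to at least $-1$ over each maximal interval in which $v\in S^*_t$. Hence the last double sum is at most $F^*-W$. It follows that $rZ+W\le r(Z+W)\le r(\eta L^*+F^*)$. ∎

**Proof of Theorem 2.** Put $\widehat S_t=S_{t+1}$, so that $\widehat S_0=\emptyset$. These sets are states, by condition 1 and $\theta'\le\theta$. A vertex outside $S_t$ is either outside $\widehat S_t$ or in $\widehat S_t\setminus\widehat S_{t-1}$. Since $\ell_{t,v}\le Bc_v$,
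$$L(\mathcal A)+F(\mathcal A)\le L(\widehat S)+(1+B)F(\widehat S).\tag{2}$$
We have $\Pr[\theta'_a\le z]\le\gamma e^\xi z$. Moreover, $\theta_a>0$ almost surely, and $\theta'_a$ has density
$$\frac{\Pr[z\le\theta_a\le e^\xi z]}{\xi z}\le\frac{\gamma e^\xi}{\xi}$$
at $z>0$. Vertex $v$ enters $\widehat S$ at step $t$ exactly when $y_{t,v}<\theta'_{\pi(v)}\le y_{t-1,v}$. By Lemma 2, the expectation of (2) is therefore at most
$$\gamma e^\xi\Big(L^*+\frac{F^*}\eta\Big)+\frac{\gamma e^\xi}{\xi}\,r(1+B)(\eta L^*+F^*).$$
The coefficient of $L^*$ is $\gamma e^\xi(1+\xi)\le\gamma e^{\epsilon/2}\le(1+\epsilon)\gamma$. The coefficient of $F^*$ is $\gamma e^\xi r(1+B)(\xi^{-2}+\xi^{-1})\le26\,\gamma r(1+B)/\epsilon^2$. ∎

### A.3 Graphs

**Proof of Theorem 3.** Let $D_i$ and $U_i$ be the total amounts that copy $i$ absorbs in steps (a) and (b), respectively. Counters start at zero and stay nonnegative, so $D_i\le U_i$. A counter rises only when those of its neighbors are zero. Hence adjacent counters of one copy are never both positive.

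*The cost of a copy.* When $v$ is removed from $S^i$, a neighbor's counter is positive, so $a^i_v=0$. Each fix of $v$ thus follows its own rise of $a^i_v$ from $0$ to $\kappa_ic_v$. The fixing cost of copy $i$ is therefore at most $U_i/\kappa_i$.

Suppose copy $i$ pays $\ell_{t,v}$. If it fixes $v$ while processing this complaint, the loss is at most $B$ times the cost of that fix. Otherwise $a^i_v<\kappa_ic_v$ after step (b), so copies $1,\dots,i$ have absorbed the whole complaint. The total cost of copy $i$ is thus at most $2\sum_{j\le i}U_j+(1+B)U_i/\kappa_i$. Averaging over $i$ gives
$$\mathbb E[L(\mathcal A)+F(\mathcal A)]\le\sum_i\frac{U_i}M\Big(2(M-i+1)+\frac{1+B}{\kappa_i}\Big)=\alpha\sum_iU_i.$$

*Comparison with $S^*$.* Among the complaints that $S^*$ pays, let $D_i^*$ and $U_i^*$ be the amounts that copy $i$ absorbs in steps (a) and (b). Each unit is absorbed at most once, so $\sum_i(D_i^*+U_i^*)\le L^*$.

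Additions to $a^i_v$ while $v\notin S^*_t$ are counted in $U_i^*$. During a maximal interval with $v\in S^*_t$, the additions are at most $\kappa_ic_v$ plus the subtractions from $a^i_v$ in that interval. Those subtractions come from complaints at neighbors of $v$, which $S^*$ pays. Hence
$$U_i\le U_i^*+D_i^*+\kappa_iF^*.$$
Summing over $i$ proves the bound with $C_M=\alpha\sum_i\kappa_i$. This is a Riemann sum for $\alpha(1+B)\int_0^1\frac{dx}{\alpha-2x}$, which gives the limit. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 4

**Parameters.** Choose an $H$-typed $G_0=([n],E_0)$ and weights $w$ summing to one, with $\tau>\alpha\tau^*>0$. Let $y\in[0,1]^n$ be an optimal fractional cover. Choose $\delta>0$ such that
$$\tau-(n+2)\delta\ge\alpha(\tau^*+\delta),\tag{3}$$
and put $K=r|E_0|/\delta$. Choose a prime $q$ with $1/q\le\delta$ and $2K/\sqrt q\le\delta$. Set
$$\lambda=\frac n{\epsilon\tau^*},\qquad R=\Big\lceil\max\Big\{2,\frac K\delta,\frac{4K\lambda}\epsilon\Big\}\Big\rceil,\qquad P_j=R^{n-j},\qquad m=P_1.$$
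Let $J_j\subseteq\mathbb F_q$ consist of the first $\lceil qy_j\rceil$ residues $0,1,\dots$. Then $\rho=\sum_jw_j|J_j|/q$ lies in $[\tau^*,\tau^*+\delta]$.

**Vertices.** A *phase* consists of $m$ rounds and uses a fresh uniform vector $\sigma\in\mathbb F_q^m$. A *label* is an affine function $f:\mathbb F_q^m\to\mathbb F_q$. There are $Q=q^{m+1}$ labels.

For each level $j\in[n]$, divide the rounds into consecutive *$j$-periods* of length $P_j$. These partitions are nested. For each $j$-period, with first round $s$, and each $h\in\mathbb F_q^s$, create a block $V_{j,h}$ containing $P_j$ copies of every label. Its vertices have the type of $j$.

In a given round, let $s_j$ be the first round of the current $j$-period, so that $s_1\le\dots\le s_n$. The *active* block of level $j$ is $V_{j,h}$ with $h=\sigma_{\le s_j}$.

There are at most $nmq^mQ$ vertices. For fixed $H$ and $\alpha$, we have $m=O(\epsilon^{-2(n-1)})$, which gives the size bound.

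**Edges.** Take $e\in E_0$ and let $j=\max e$. Take a $j$-period with first round $s$, and take $h\in\mathbb F_q^s$. The condition $\sigma_{\le s}=h$ determines the active block of every level $i\in e$ throughout this period. Choose one vertex from each of these blocks, with labels $(f_i)_{i\in e}$. They form an edge if
$$\text{for every }\sigma'\in\mathbb F_q^m\text{ extending }h,\text{ some }i\in e\text{ has }f_i(\sigma')\in J_i.\tag{4}$$
The resulting hypergraph is $H$-typed and does not depend on $\sigma$.

**Complaints.** The sequence consists of $N$ phases. Each round has $d$ steps, where $d$ is any integer with $d\ge\lambda/B$. In each step, every vertex of the active block of level $j$ has loss $\lambda w_j/(dP_j)\le B$. All other losses are zero. The total loss on that block is $w_j\lambda Q/d$ per step.

**The offline schedule.** For each $j$, let $S^*$ hold the active vertices of level $j$ whose labels satisfy $f(\sigma)\notin J_j$. An edge defined from $h$ contains a vertex of $V_{j,h}$, and this block is active only if $\sigma$ extends $h$. By (4), $S^*$ never contains an edge.

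For a uniform label $f$, the value $f(\sigma)$ is uniform. Also, each level uses $m/P_j$ blocks of size $QP_j$ per phase. Therefore
$$L^*=Nm\lambda Q\rho,\qquad F^*\le NnmQ\le\epsilon L^*.$$

**Two lemmas.** Call two labels *$s$-equivalent* if they agree on all extensions of $\sigma_{\le s}$. For a function $\varphi$ from labels to $[0,1]$, let $A_s\varphi(f)$ be its average over the class of $f$. Thus $A_s$ is a conditional expectation for the uniform distribution on labels. Define
$$\Delta_s(\varphi)=\max_{\beta\in\mathbb F_q}\ \mathbb E_f\big|A_s\varphi(f)-A_s\varphi(f+\beta)\big|.$$
Clearly $\Delta_s(\varphi)\le1$. Since $A_s$ is an $L_1$-contraction,
$$\Delta_s(\varphi)\le\Delta_s(\varphi')+2\,\mathbb E_f|\varphi(f)-\varphi'(f)|.\tag{5}$$
The first lemma is a standard Parseval estimate, of the kind used to list-decode the Hadamard code.

**Lemma 3.** *If $\varphi$ and $\sigma_{<s}$ are fixed and $\sigma_s$ is uniform, then $\mathbb E\,\Delta_s(\varphi)\le2/\sqrt q$.*

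*Proof.* After substituting $\sigma_{<s}$, a label is described by a constant term $x$, the coefficient $a$ of coordinate $s$, and a linear function $g$ of the later coordinates. For a uniform label, $(x,a,g)$ is uniform. Let $\chi_g(x,a)\in[0,1]$ be the conditional mean of $\varphi$ given these data.

The class of the label is given by the pair $(z,g)$ with $z=x+a\sigma_s$. On this class, $A_s\varphi$ equals
$$\psi_g(z)=\mathbb E_a\,\chi_g(z-a\sigma_s,a).$$
The normalized Fourier coefficients satisfy $\widehat\psi_g(u)=\widehat\chi_g(u,u\sigma_s)$. For $u\ne0$, the product $u\sigma_s$ is uniform in $\mathbb F_q$. By Parseval's identity,
$$\mathbb E_{\sigma_s}\operatorname{Var}_z\psi_g=\frac1q\sum_{u\ne0}\sum_{u'}|\widehat\chi_g(u,u')|^2\le\frac1q.$$
Adding $\beta$ to a label shifts $z$ and preserves $g$. Hence $\Delta_s(\varphi)\le2(\mathbb E_g\operatorname{Var}_z\psi_g)^{1/2}$. Jensen's inequality completes the proof. ∎

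The second lemma says that a state can beat the integral optimum only by making some $\Delta_s$ large.

**Lemma 4.** *Fix $\sigma$, a round and a state $S$. Let $\varphi_i(f)$ be the fraction of the copies of $f$ in the active block of level $i$ that belong to $S$. Writing $j(e)=\max e$,*
$$\sum_iw_i(1-\mathbb E_f\varphi_i)\ \ge\ \tau-n\delta-\frac1\delta\sum_{e\in E_0}\ \sum_{i\in e,\ i<j(e)}\Delta_{s_{j(e)}}(\varphi_i).$$

*Proof.* For a uniform label $f$, define
$$I(f)=\{i\in[n]:\ A_{s_j}\varphi_i(f)\ge\delta\text{ for all }j\ge i\}.$$
Since $A_s$ is a conditional expectation, $\mathbb E_f[\varphi_i\mathbf 1(A_s\varphi_i<\delta)]\le\delta$. A union bound over $j$ gives $\mathbb E_f\varphi_i\le\Pr[i\in I(f)]+n\delta$. The left side of the lemma is therefore at least $\mathbb E_f\,w([n]\setminus I(f))-n\delta$.

If $I(f)$ contains no edge of $G_0$, its complement has weight at least $\tau$. As $\tau\le1$,
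$$\mathbb E_f\,w([n]\setminus I(f))\ge\tau-\sum_{e\in E_0}\Pr[e\subseteq I(f)].$$

Fix $e$, and let $j=j(e)$ and $s=s_j$. We have $\sum_{i\in e}|J_i|\ge q$. By placing these intervals end to end, we obtain shifts $\beta_i$, with $\beta_j=0$, such that the sets $J_i-\beta_i$ cover $\mathbb F_q$.

Suppose that $A_s\varphi_i(f+\beta_i)>0$ for all $i\in e$. Then, for each $i\in e$, the state $S$ contains an active vertex of level $i$ whose label is $s$-equivalent to $f+\beta_i$. These vertices satisfy (4) with $h=\sigma_{\le s}$, so they form an edge. This is impossible.

Hence $A_s\varphi_i(f+\beta_i)=0$ for some $i\in e$. If $e\subseteq I(f)$, then also $A_s\varphi_i(f)\ge\delta$, and so $i\ne j$ because $\beta_j=0$. Markov's inequality gives
$$\Pr[e\subseteq I(f)]\le\frac1\delta\sum_{i\in e,\ i<j}\Delta_s(\varphi_i).\qquad∎$$

**The online algorithm.** The algorithm's loss in a step is $\lambda Q/d$ times the left side of Lemma 4. Fix levels $i<j$. We bound the sum of $\frac{\lambda Q}d\Delta_{s_j}(\varphi_i)$ over all $Nmd$ steps.

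The steps with $s_i=s_j$ make up a fraction $P_j/P_i\le1/R$ of all steps. For these we use $\Delta_{s_j}\le1$.

Now consider a $j$-period with $s_i<s_j$. Let $S^\circ$ be the algorithm's state in the last step before the period, and define $\varphi_i^\circ$ from $S^\circ$. The active block of level $i$ and the state $S^\circ$ are determined by the earlier phases, $\sigma_{<s_j}$ and the algorithm's coins. This remains true if the algorithm sees each loss vector before responding to it. Lemma 3 thus gives $\mathbb E\,\Delta_{s_j}(\varphi_i^\circ)\le2/\sqrt q$.

Let $X$ be the number of fixes and unfixes made during the period. By (5), each of its steps satisfies
$$\Delta_{s_j}(\varphi_i)\le\Delta_{s_j}(\varphi^\circ_i)+\frac{2X}{QP_i}.$$
The period has $dP_j$ steps, so the last term contributes at most $2\lambda XP_j/P_i\le2\lambda X/R$ to the weighted sum. Over all $j$-periods, the numbers $X$ sum to at most $2F(\mathcal A)$. Consequently,
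$$\mathbb E\sum_{\text{steps}}\frac{\lambda Q}d\Delta_{s_j}(\varphi_i)\le Nm\lambda Q\Big(\frac1R+\frac2{\sqrt q}\Big)+\frac{4\lambda}R\,\mathbb EF(\mathcal A).$$
The double sum in Lemma 4 has at most $r|E_0|=K\delta$ terms. By the choice of $q$ and $R$, and then by (3),
$$\begin{aligned}\mathbb EL(\mathcal A)&\ge Nm\lambda Q\Big(\tau-n\delta-\frac KR-\frac{2K}{\sqrt q}\Big)-\frac{4K\lambda}R\,\mathbb EF(\mathcal A)\\&\ge Nm\lambda Q\big(\tau-(n+2)\delta\big)-\epsilon\,\mathbb EF(\mathcal A)\\&\ge\alpha L^*-\epsilon\,\mathbb EF(\mathcal A).\end{aligned}$$
Since $N$ is arbitrary, this proves the theorem. ∎

### B.2 Proof of Theorem 5

Let $\delta=1/100$. We use the existence of PCPs of proximity (Ben-Sasson et al., 2006; Dinur and Reingold, 2006) in the following form.

> There is a constant $q$ such that every satisfiable Boolean circuit of size $s$, with input $x\in\{0,1\}^n$ and $n\le s$, has a nonempty list of $\mathrm{poly}(s)$ constraints with these properties. Each constraint involves at most $q$ Boolean variables, taken from $x$ and a set of auxiliary variables. If the circuit accepts $x$, some auxiliary assignment satisfies every constraint. If $x$ is at Hamming distance more than $\delta n$ from all accepted inputs, every auxiliary assignment violates at least half of the constraints.

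Take a linear code $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^n$ with $n=O(m)$ and distance at least $n/4$, which exists by the Gilbert–Varshamov bound. For $t\in[m]$ and $a\in\{0,1\}$, the set $\{\mathrm{Enc}(\sigma):\sigma_t=a\}$ is an affine subspace, so a circuit of size $\mathrm{poly}(m)$ recognizes it. Apply the statement above to each of these circuits, using disjoint auxiliary variables. Let $N_{t,a}$ be the number of constraints obtained. Put $K=\sum_{t,a}N_{t,a}$ and $\Lambda=nK$.

**The graph.** Every vertex is a partial assignment, and two vertices are adjacent when they contradict each other. The *code block* has $K$ copies of each of the $2n$ assignments to a single $x_i$. The *test block* $W_{t,a}$ has one vertex for each constraint in its list and each satisfying assignment of that constraint's variables. Thus $m\le k\le\mathrm{poly}(m)$.

Let $X(\sigma)$ be the set of $\Lambda$ code vertices that agree with $\mathrm{Enc}(\sigma)$. We measure distance between sets by the size of their symmetric difference. Distinct sets $X(\sigma)$ are at distance at least $\Lambda/2$.

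**Complaints.** Each of $N$ phases draws a fresh uniform $\sigma\in\{0,1\}^m$ and has $m$ rounds. In round $t$, each code vertex receives total loss $1$, and each vertex of $W_{t,\sigma_t}$ receives total loss $\Lambda/N_{t,\sigma_t}$. These losses are spread evenly over enough steps to respect the bound $B$. A state kept for a whole round avoids at most $\Lambda$ of the loss in each of the two blocks.

In round $t$, the offline schedule holds $X(\sigma)$ and the vertices of $W_{t,\sigma_t}$ that agree with one satisfying extension of $\mathrm{Enc}(\sigma)$. It avoids $2\Lambda$, so no state has smaller loss in any step. Its loss is at most $2^q\Lambda$ per round, and its fixing cost is at most $\Lambda+K\le2\Lambda$ per phase.

**The online algorithm.** Call a state *good* for round $t$ if keeping it for the round would avoid loss at least $(2-\delta)\Lambda$. A good state has at least $(1-\delta)\Lambda$ code vertices, and it has vertices for at least a $1-\delta$ fraction of the current constraints.

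Its vertices are mutually consistent, so they extend to a full assignment. By soundness, the input part of that assignment is within $\delta n$ of some $\mathrm{Enc}(\sigma')$ with $\sigma'_t=\sigma_t$. The code part of the state is then within $3\delta\Lambda$ of $X(\sigma')$.

Let $Y$ be the code part of the algorithm's state in the last step before round $t$. Let $X(\sigma^\circ)$ be nearest to $Y$, with ties broken by a fixed rule. Since $Y$ is independent of $\sigma_t$, we have $\sigma^\circ_t\ne\sigma_t$ with probability $1/2$. In that event, $Y$ is at distance at least $\Lambda/4$ from every $X(\sigma')$ with $\sigma'_t=\sigma_t$, and one of the following holds.

- The algorithm uses no good state in the round. Its loss then exceeds the offline loss by at least $\delta\Lambda$.
- The algorithm makes at least $(1/4-3\delta)\Lambda\ge2\delta\Lambda$ fixes and unfixes in the round.

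The total number of fixes and unfixes is at most $2F(\mathcal A)$. Hence
$$\mathbb E[L(\mathcal A)+F(\mathcal A)-L^*]\ge Nm\delta\Lambda/2.$$
Set $\alpha_0=1+\delta2^{-q-2}$, so that $(\alpha_0-1)L^*\le Nm\delta\Lambda/4$. An $(\alpha_0,C)$-competitive algorithm must then satisfy $2CN\Lambda+b\ge Nm\delta\Lambda/4$ for all $N$. Thus $C\ge\delta m/8$. Since $k\le\mathrm{poly}(m)$, this is at least $k^\zeta$ for an absolute constant $\zeta>0$ and all large $m$. ∎

## Appendix C: One Complaint per Step

Suppose that each step brings a complaint about a single criterion, after which the algorithm may fix one criterion.

**Upper bounds.** The algorithm of Figure 2 already has this form. For Figure 1, follow $\widehat S$ lazily. After a complaint at an unfixed vertex $v$ in step $t$, fix $v$ if $v\in\widehat S_t$. In doing so, unfix only vertices outside $\widehat S_t$, which in a graph can be taken to be the neighbors of $v$.

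Each maximal interval with $v\in\widehat S_t$ contains at most one such fix. Every complaint that is paid is either also paid by $\widehat S$ or followed by a fix. Thus (2) still holds.

**Lower bounds.** Spread the losses over enough steps that each is at most a chosen $\epsilon'>0$. This changes neither the hypergraph nor the proofs. Present the complaints of each step one at a time, and insert complaint-free steps before each round so that $S^*$ can make its fixes one at a time.

Given an algorithm $\mathcal A$ for this sequence, let $\mathcal A'$ play, in each original step, the state that $\mathcal A$ holds before the first complaint of that step. Then $F(\mathcal A')\le F(\mathcal A)$. If $\mathcal A'$ pays a complaint that $\mathcal A$ avoids, then $\mathcal A$ fixed that vertex during the step. Hence $L(\mathcal A')\le L(\mathcal A)+\epsilon'F(\mathcal A)$.

Applying Theorem 4 to $\mathcal A'$, with $\epsilon/2$ in place of $\epsilon$ and with $\epsilon'=\epsilon/2$, gives Theorem 4 for $\mathcal A$. Theorem 5 follows in the same way, with slightly smaller constants $\alpha_0$ and $\zeta$.
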